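\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\inj}[1]{\lVert #1\rVert_{\mathrm{inj}}}
\DeclareMathOperator{\GME}{GME}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\wt}{wt}

\title[Geometric entanglement of many copies of a fermionic state]{On the geometric entanglement of many copies of a fermionic state: weak additivity and uncomputability}
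\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The geometric entanglement of a fermionic state is determined by its injective norm, the largest overlap with a Slater determinant. We consider its asymptotic rate per copy, when the copies occupy disjoint sets of orbitals and the Slater determinant may mix them. We prove that this rate is uncomputable: no algorithm approximates it within $d/\log d$ for all complex states on $d$ orbitals. The proof is a reduction from the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. Its main step is a rigidity theorem for products of random half-filled states, uniform in the number of factors. We also prove that the rate of every real or complex state is at least half of its one-copy entanglement, a constant that is optimal over the complex numbers, and that two copies give the rate exactly for states with particle--hole symmetry.
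\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent{\bf Setup:} Let $\K=\R$ or $\C$. We give $\bigwedge^p\K^d$ the inner product for which the vectors $e_I=e_{i_1}\wedge\dots\wedge e_{i_p}$, $I=\{i_1<\dots<i_p\}$, are orthonormal. A \emph{state} is a unit vector of $\bigwedge^p\K^d$, and a \emph{Slater determinant} is a state of the form $x_1\wedge\dots\wedge x_p$. The injective norm and the geometric measure of entanglement are
\[
\inj{\phi}=\max_{G\text{ Slater}}|\langle G,\phi\rangle|,\qquad \GME(\psi)=-2\log\inj{\psi}.
\]
With this normalization $\GME$ vanishes exactly on Slater determinants. The one used in \cite{DR25} adds the constant $\log p!$.

Independent systems are combined as follows. For $\phi\in\bigwedge^pV$ and $\chi\in\bigwedge^qW$, we write $\phi\boxtimes\chi$ for their wedge product in $\bigwedge^{p+q}(V\oplus W)$. In particular $\psi^{\boxtimes k}$ describes $kp$ fermions on $kd$ orbitals. Products of Slater determinants are Slater determinants, so $\GME$ is subadditive and the rate
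\[
\GME^\infty(\psi)=\lim_{k\to\infty}\frac1k\GME(\psi^{\boxtimes k})=\inf_{k\ge1}\frac1k\GME(\psi^{\boxtimes k})
\]
exists. It lies in $[0,d\log2]$. Finally, the \emph{particle--hole conjugate} of $\phi\in\bigwedge^p\K^d$ is $\phi^\dagger=*\bar\phi\in\bigwedge^{d-p}\K^d$, where $*$ is the Hodge star.

\medskip
\noindent{\bf Motivations and main results:} Dartois and Radpay \cite{DR25} bounded the injective norm of a random fermionic state and observed that $\GME(\psi^\dagger)=\GME(\psi)$. Their work, like \cite{DM24,BS25,DM26} for other ensembles, concerns one copy of the state. When entanglement is used as a resource, one needs to know how much of it is left per copy among many copies, and whether this amount can be calculated. We answer both questions. The two ingredients of \cite{DR25}, random states and particle--hole duality, are central to the answers.

\begin{theorem}[Uncomputability]\label{thm:unc}
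Let $\K=\C$. There is no algorithm that, given $d\ge2$, $p$, and a nonzero $T\in\bigwedge^p\C^d$ with coordinates in $\Q(i)$, returns a rational number within $d/\log d$ of $\GME^\infty(T/\|T\|_2)$.
\end{theorem}

For each $k$, the number $\GME(\psi^{\boxtimes k})$ can be computed to any precision. Hence the number of copies needed to come within $1$ of the rate has no computable bound in terms of $d$. The rate nevertheless obeys a simple universal bound, and a symmetry assumption makes it explicit.

\begin{theorem}[Weak additivity]\label{thm:add}
Let $\K=\R$ or $\C$, and let $\psi_1,\dots,\psi_k$ be states with arbitrary numbers of particles and orbitals. Then
\begin{equation}\label{eq:add}
\frac12\sum_{i=1}^k\GME(\psi_i)\le\frac12\sum_{i=1}^k\GME(\psi_i\boxtimes\psi_i^\dagger)\le\GME(\psi_1\boxtimes\dots\boxtimes\psi_k).
\end{equation}
In particular $\frac12\GME\le\GME^\infty\le\GME$. Moreover $\psi\mapsto\GME(\psi\boxtimes\psi^\dagger)$ is exactly additive under $\boxtimes$. If $\psi^\dagger$ equals $\psi$ up to a phase and an isometry of the one-particle space, then
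\begin{equation}\label{eq:two}
\GME^\infty(\psi)=\tfrac12\GME(\psi\boxtimes\psi).
\end{equation}
\end{theorem}

For random states at half filling, we obtain an estimate that holds for all numbers of copies at once.

\begin{theorem}[Random states]\label{thm:rand}
Let $\K=\C$, let $n$ be a multiple of $4$, and let $v$ be uniform on the unit sphere of $\bigwedge^{n/2}\C^n$. With probability tending to one as $n\to\infty$, for all integers $a,b\ge0$,
\begin{equation}\label{eq:rand}
\GME\big(v^{\boxtimes a}\boxtimes(v^\dagger)^{\boxtimes b}\big)\ge(a+b)\Big(\frac n2\log2-\log(2n^4)\Big)+\frac{n}{600}|a-b|.
\end{equation}
For $a=b$ the left side is at most $an\log2$. Furthermore, the infimum of $\GME^\infty/\GME$ over all complex states that are not Slater determinants is $1/2$.
\end{theorem}

Taking $b=0$ shows that a random state keeps a fraction strictly larger than one half of its entanglement. We do not determine this fraction.

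For distinguishable particles, the failure of additivity goes back to Werner and Holevo \cite{WH02}. Testing a random object and its conjugate against a maximally entangled state is the idea of Hayden and Winter \cite{HW08}. It was applied to geometric entanglement in \cite{ZCH10} and to stabilizer states in \cite{HMVG21}, and it gives the upper bounds in Theorem \ref{thm:rand}. In the other direction, Montanaro \cite{Mon13} proved weak multiplicativity for random channels, with exponent close to $1/2$. Theorem \ref{thm:add} gives this exponent for every fermionic state.

Multiplicativity questions for the larger family of fermionic Gaussian states are studied in \cite{DK23,CS23,RS24}, with positive results for factors on four modes. For $\K=\R$ the injective norm is the comass, whose behavior under $\boxtimes$ is the subject of a question of Federer \cite[1.8.4]{Fed69}, treated in low degrees by Morgan \cite{Mor85}. In that language, \eqref{eq:add} shows that $\phi_1\boxtimes\dots\boxtimes\phi_k$ has comass at most one as soon as each $\phi_i\boxtimes*\phi_i$ does.

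The decidability of asymptotic problems in quantum information is discussed in \cite{WCP11}, and \cite{CEM15} shows that no fixed number of uses detects a positive quantum capacity. We know of no earlier uncomputability result for a regularized geometric measure. Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV24,BCV25} on local statistics of finite permutations, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}.

Permutations enter through Theorem \ref{thm:pair}. A Slater determinant can come close to the largest possible overlap with a long product of random states only by matching most factors with their conjugates. The optimization over Slater determinants then becomes an optimization over matchings, that is, over the finite graphs on which a given tensor network is contracted.

\medskip
\noindent{\bf Organization:} Section 2 collects facts on quasi-free states. Section 3 proves a product inequality for Slater determinants and deduces Theorem \ref{thm:add}. Section 4 proves the matching theorem and Theorem \ref{thm:rand}, and Section 5 proves Theorem \ref{thm:unc}. The appendices contain a moment inequality on the unitary group and the estimate of a partition function.

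\section{Preliminaries}

Inner products are linear in the second variable, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm on operators. For an operator $A$ on $V$, let $\Gamma(A)=\bigoplus_p\bigwedge^pA$ act on $\bigwedge V$. Under the identification $\bigwedge(V\oplus W)=\bigwedge V\otimes\bigwedge W$ given by $\boxtimes$, we have $\Gamma(A\oplus B)=\Gamma(A)\otimes\Gamma(B)$.

The map $\dagger$ is antiunitary and preserves Slater determinants, hence also the injective norm. It satisfies $\phi^{\dagger\dagger}=(-1)^{p(d-p)}\phi$ and $(\phi\boxtimes\chi)^\dagger=\pm\phi^\dagger\boxtimes\chi^\dagger$. Reordering the factors of a product does not change its injective norm.

\begin{definition}[Quasi-free states]
Let $0\le\gamma\le1$ be an operator on $\K^d$, with orthonormal eigenvectors $f_j$ and eigenvalues $\gamma_j$. The quasi-free state $\sigma_\gamma$ is the density matrix on $\bigwedge\K^d$ defined by
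\[
\sigma_\gamma f_I=\prod_{j\in I}\gamma_j\prod_{j\notin I}(1-\gamma_j)\,f_I .
\]
We attach to it the seminorm $\|\phi\|_{(\gamma)}=\langle\phi,\sigma_\gamma^{1/2}\phi\rangle^{1/2}$.
\end{definition}

The state $\sigma_\gamma$ is continuous in $\gamma$. For $\gamma<1$ it equals $\det(1-\gamma)\,\Gamma(\gamma(1-\gamma)^{-1})$.

\begin{lemma}
For $\phi\in\bigwedge^p\K^d$ and $0\le\gamma\le1$,
\begin{align}
\|\phi\|_{(\gamma)}^4&\le\|\phi\|_2^2\,\min\big\{\inj{\phi}^2,\ \langle\phi,\Gamma(\gamma)\phi\rangle\big\},\label{eq:q1}\\
\|\phi\|_{(\gamma)}^2&\le2^{d/2}\exp\big(-\tfrac18\|2\gamma-1\|_2^2\big)\inj{\phi}^2.\label{eq:q2}
\end{align}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|\phi\|_{(\gamma)}^4\le\|\phi\|_2^2\langle\phi,\sigma_\gamma\phi\rangle$. The operator $\sigma_\gamma$ has trace one, has an eigenbasis of Slater determinants, and is at most $\Gamma(\gamma)$. This gives \eqref{eq:q1}. The same eigenbasis gives $\|\phi\|_{(\gamma)}^2\le\inj{\phi}^2\Tr\sigma_\gamma^{1/2}$. With $z_j=2\gamma_j-1$,
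\[
\Tr\sigma_\gamma^{1/2}=\prod_j\big(\sqrt{\gamma_j}+\sqrt{1-\gamma_j}\big)=\prod_j\Big(1+\sqrt{1-z_j^2}\Big)^{1/2},
\]
and $1+\sqrt{1-z^2}\le2e^{-z^2/4}$ yields \eqref{eq:q2}.
\end{proof}

The next lemma is the standard purification of a quasi-free state, see \cite{PS70}.

\begin{lemma}\label{lem:pur}
Let $G_\gamma=\bigwedge_{j=1}^d\big(\gamma^{1/2}e_j\oplus(1-\gamma)^{1/2}e_j\big)$. This is a Slater determinant on $\K^d\oplus\K^d$, and for $\phi,\chi\in\bigwedge^p\K^d$,
\begin{equation}\label{eq:pur}
\langle G_\gamma,\phi\boxtimes\chi^\dagger\rangle=\langle\chi,\sigma_\gamma^{1/2}\phi\rangle .
\end{equation}
If $P$ is the projector onto the span of its orbitals and $Z=2\gamma-1$, then
\[
2P-1=\begin{pmatrix}Z&\sqrt{1-Z^2}\\ \sqrt{1-Z^2}&-Z\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
The map $x\mapsto\gamma^{1/2}x\oplus(1-\gamma)^{1/2}x$ is an isometry, which gives the first and last claims. Expanding the product gives $\bigwedge_j(Re_j\oplus e_j)=\sum_I\Gamma(R)e_I\boxtimes e_I^\dagger$ for any operator $R$. For $\gamma<1$, the choice $R=\gamma^{1/2}(1-\gamma)^{-1/2}$ shows that $G_\gamma=\sum_I\sigma_\gamma^{1/2}e_I\boxtimes e_I^\dagger$. This identity extends to all $\gamma$ by continuity, and it implies \eqref{eq:pur}.
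\end{proof}

For $\gamma=1/2$ we write $\Phi=G_{1/2}$. Then
\begin{equation}\label{eq:Phi}
\langle\Phi,\phi\boxtimes\chi^\dagger\rangle=2^{-d/2}\langle\chi,\phi\rangle .
\end{equation}

\section{Weak Additivity}

\begin{proposition}[Product inequality]\label{prop:prod}
Let $G$ be a Slater determinant on $V=V_1\oplus\dots\oplus V_k$. Let $P$ be the projector onto the span of its orbitals, and let $\gamma_i$ be the compression of $P$ to $V_i$. For all $\phi_i\in\bigwedge^{p_i}V_i$,
\[
|\langle G,\phi_1\boxtimes\dots\boxtimes\phi_k\rangle|\le\prod_{i=1}^k\|\phi_i\|_{(\gamma_i)} .
\]
\end{proposition}

This has the form of Finner's inequality \cite{Fin92} for networks of bipartite sources, whose quantum version is studied in \cite{RWB19}. No network structure is assumed here.

\begin{proof}[Proof of Theorem \ref{thm:add}]
By \eqref{eq:pur}, $\|\psi\|_{(\gamma)}^2\le\inj{\psi\boxtimes\psi^\dagger}$ for every $\gamma$. So Proposition \ref{prop:prod} gives the second inequality of \eqref{eq:add}. With two factors, the proposition and \eqref{eq:q1} give
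\[
\inj{\psi\boxtimes\psi^\dagger}\le\inj{\psi}^{1/2}\inj{\psi^\dagger}^{1/2}=\inj{\psi},
\]
which is the first inequality.

Now apply \eqref{eq:add} to the four states $\psi_1,\psi_2,\psi_1^\dagger,\psi_2^\dagger$. Their product has entanglement at least $\GME(\psi_1\boxtimes\psi_1^\dagger)+\GME(\psi_2\boxtimes\psi_2^\dagger)$, and subadditivity gives equality. Lastly, \eqref{eq:add} and the definition of the rate give
\[
\tfrac12\GME(\psi\boxtimes\psi^\dagger)\le\GME^\infty(\psi)\le\tfrac12\GME(\psi\boxtimes\psi),
\]
and the two ends agree under the symmetry assumption.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prod}]
The real case is contained in the complex one, so let $\K=\C$. Put $\gamma=\bigoplus_i\gamma_i$, so that $\sigma_\gamma=\bigotimes_i\sigma_{\gamma_i}$. Suppose first that $0<\gamma<1$. The vector $G'=\sigma_\gamma^{-1/4}G$ is a multiple of a Slater determinant, and by Lemma \ref{lem:det} it satisfies the hypothesis of Lemma \ref{lem:howe}. Applying the latter to the vectors $\sigma_{\gamma_i}^{1/4}\phi_i$ gives the claim.

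In general, let $d=\dim V$ and add two blocks of dimension $d$. Leave one empty and fill the other, both in $G$ and in the product state. This changes neither side of the inequality. The span of the orbitals now has dimension and codimension at least $d$. After a small generic perturbation, this span and its orthogonal complement meet each block only in $0$, which means that $0<\gamma<1$. We conclude by continuity.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose that $0<\gamma<1$, and let $G'=\sigma_\gamma^{-1/4}G$. Then
\begin{equation}\label{eq:test}
\langle G',\Gamma(B)G'\rangle\le\det(1+B^2)^{1/2}\quad\text{for all positive definite }B=B_1\oplus\dots\oplus B_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=1-\gamma$. For any block-diagonal $A$,
\[
\langle G,\Gamma(A)G\rangle=\det(1-P+AP)=\det(1-P+PA).
\]
Multiplying each matrix by its adjoint, the squared modulus of this number equals both $\det(1-P+APA^*)$ and $\det(1-P+A^*PA)$. Fischer's inequality bounds the determinant of a positive semidefinite matrix by that of its block-diagonal part. Hence
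\begin{equation}\label{eq:fischer}
|\langle G,\Gamma(A)G\rangle|^2\le\min\{\det(\beta+A\gamma A^*),\ \det(\beta+A^*\gamma A)\}.
\end{equation}
Consider the bounded holomorphic family
\[
A_z=\beta^{(1-z)/2}\gamma^{-z/2}\,B\,\gamma^{-(1-z)/2}\beta^{z/2},\qquad0\le\operatorname{Re}z\le1 .
\]
For $\operatorname{Re}z=0$ we have $A_z=\beta^{1/2}UBU'\gamma^{-1/2}$, and for $\operatorname{Re}z=1$ we have $A_z=\gamma^{-1/2}UBU'\beta^{1/2}$, with $U,U'$ unitary. On each of these lines, one of the two determinants in \eqref{eq:fischer} equals $\det\beta\,\det(1+B^2)$. By the three-lines theorem the same bound holds at $z=1/2$. Since $\sigma_\gamma^{-1/4}\Gamma(B)\sigma_\gamma^{-1/4}=(\det\beta)^{-1/2}\Gamma(A_{1/2})$, this is \eqref{eq:test}.
\end{proof}

\begin{lemma}\label{lem:howe}
Let $G'$ be a multiple of a Slater determinant that satisfies \eqref{eq:test}. Then $|\langle G',\phi_1\boxtimes\dots\boxtimes\phi_k\rangle|\le1$ for all unit vectors $\phi_i\in\bigwedge^{p_i}V_i$.
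\end{lemma}

\begin{proof}
We take $m$ copies and allow losses polynomial in $m$, as in the postselection technique \cite{CKR09}. We write $X\lesssim Y$ for $X\le(m+1)^CY$, with $C$ depending only on $k$ and the $d_i=\dim V_i$.

Work in $\bigwedge(V\otimes\C^m)=\bigotimes_i\bigwedge(V_i\otimes\C^m)$. Set $F=(G')^{\boxtimes m}$, $u_i=\phi_i^{\boxtimes m}$ and $u=\bigotimes_iu_i$. Then $|\langle F,u\rangle|$ is the $m$-th power of the quantity to be bounded, so it suffices to prove $|\langle F,u\rangle|^2\lesssim1$.

If $G'$ has $p$ particles, then $\Gamma(1\otimes g)F=(\det g)^pF$ for $g\in U(m)$. Thus $F$ is fixed by the orthogonal projector
\[
\Pi=\int_{U(m)}(\det g)^{-p}\,\Gamma(1\otimes g)\,dg .
\]
Skew Howe duality \cite{How95} is the decomposition into irreducible $GL(V_i)\times U(m)$-modules
\[
\textstyle\bigwedge(V_i\otimes\C^m)=\bigoplus_\lambda S_{\lambda'}(V_i)\otimes W_\lambda .
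\]
Here $\lambda$ runs over the Young diagrams with at most $m$ rows and $d_i$ columns, $\lambda'$ is the transposed diagram, and $(W_\lambda,\rho_\lambda)$ has highest weight $\lambda$. The number of summands and the dimensions of the $S_{\lambda'}(V_i)$ are $\lesssim1$. Let $\Pi_\lambda$ project onto the summand $\lambda$, and put
\[
\Omega_i=\sum_\lambda(\dim W_\lambda)^{-1/2}\Pi_\lambda,\qquad\Omega=\bigotimes_i\Omega_i .
\]
Since $\Omega$ commutes with $\Pi$,
\begin{equation}\label{eq:cs}
|\langle F,u\rangle|^2\le\|\Pi\,\Omega^{-1/2}u\|_2^2\ \langle F,\Omega F\rangle .
\end{equation}

The first factor is at most $\int\prod_i|f_i(g)|\,dg$, where
\[
f_i(g)=\langle u_i,\Omega_i^{-1}\Gamma(1\otimes g)u_i\rangle=\sum_\lambda(\dim W_\lambda)^{1/2}\Tr\big(M_\lambda\rho_\lambda(g)\big).
\]
Here $M_\lambda\ge0$ is the reduced density matrix of $\Pi_\lambda u_i$ on $W_\lambda$, so $\sum_\lambda\Tr M_\lambda=1$. Schur orthogonality gives $\|f_i\|_{L^2}^2=\sum_\lambda\|M_\lambda\|_2^2\le1$. By H\"older's inequality and Lemma \ref{lem:rh}, the first factor is $\lesssim1$.

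For the second factor, fix $i$ and a diagram $\lambda$ with column lengths $\ell_1,\dots,\ell_{d_i}\ge0$. The hook-content formula reads
\[
\dim W_\lambda=\prod_{j<l}(\ell_j-\ell_l+l-j)\prod_j\frac{(m+j-1)!}{(m+j-1-\ell_j)!\,(\ell_j+d_i-j)!},
\]
so $\prod_j\binom m{\ell_j}\lesssim\dim W_\lambda$. We also have $\sup_{b>0}\binom m\ell b^{2\ell}(1+b^2)^{-m}\ge1/(m+1)$. Hence there is a positive definite $B=\operatorname{diag}(b_j)$ on $V_i$ with
\[
(\dim W_\lambda)^{-1/2}\lesssim\det(1+B^2)^{-m/2}\prod_jb_j^{\ell_j}.
\]
The average of $\Gamma(hBh^*\otimes1)$ over $h\in U(V_i)$ is a positive scalar on each summand. On the summand $\lambda$ this scalar is $s_{\lambda'}(B)/\dim S_{\lambda'}(V_i)$, and the Schur polynomial $s_{\lambda'}(B)$ is at least its leading monomial $\prod_jb_j^{\ell_j}$. Summing over $\lambda$, we obtain a probability measure $\mu_i$ on positive definite operators such that
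\[
\Omega_i\lesssim\int\det(1+B^2)^{-m/2}\,\Gamma(B\otimes1)\,d\mu_i(B)
\]
as operators. Take the tensor product over $i$. Since $\langle F,\Gamma(B\otimes1)F\rangle=\langle G',\Gamma(B)G'\rangle^m$ for $B=\bigoplus_iB_i$, the hypothesis \eqref{eq:test} gives $\langle F,\Omega F\rangle\lesssim1$. By \eqref{eq:cs}, the proof is complete.
\end{proof}

\section{Random States}

From now on $\K=\C$ and $n$ is a multiple of $4$. On $\bigwedge^{n/2}\C^n$ the map $\dagger$ is an involution, and factors can be reordered without signs. Put
\[
D=\binom n{n/2}\ge\frac{2^n}{\sqrt{2n}},\qquad\Theta=\sum_{|I|=n/2}e_I\boxtimes e_I^\dagger,\qquad\kappa=2n^42^{-n/2}.
\]
Given $v_1,\dots,v_Q\in\bigwedge^{n/2}\C^n$, we use $2Q$ formal \emph{labels} $1,\dots,Q,1^\dagger,\dots,Q^\dagger$, with $x^{\dagger\dagger}=x$ and $v_{x^\dagger}=v_x^\dagger$.

\begin{definition}[Generic frame]
An orthonormal family $v_1,\dots,v_Q\in\bigwedge^{n/2}\C^n$ is a generic frame if, for all labels $x$ and $y$,
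\begin{equation}\label{eq:gen}
\inj{v_x\boxtimes v_y-\mathbf 1_{y=x^\dagger}\,\Theta/D}<n^42^{-n}.
\end{equation}
\end{definition}

Taking $y=x$ gives
\begin{equation}\label{eq:one}
\inj{v_x}^2\le\inj{v_x\boxtimes v_x}<n^42^{-n}.
\end{equation}
Random frames are generic, by Lemma \ref{lem:gen} below. Although \eqref{eq:gen} involves only two factors, it controls products of any length.

\begin{theorem}[Matching theorem]\label{thm:pair}
Let $(v_x)$ be a generic frame, let $N\ge1$, and let $G$ be a Slater determinant on $(\C^n)^{\oplus N}$. There is a set $\mathcal M$ of disjoint pairs in $\{1,\dots,N\}$, depending only on $G$, such that for all labels $x_1,\dots,x_N$,
\[
|\langle G,v_{x_1}\boxtimes\dots\boxtimes v_{x_N}\rangle|^2\le\kappa^Ne^{-n\nu/600}.
\]
Here $\nu$ is the number of indices $i$ that belong to no pair $\{i,j\}\in\mathcal M$ with $x_j=x_i^\dagger$.
\end{theorem}

\begin{proof}
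We call the summands $\C^n$ \emph{sites}, and write $w_i=v_{x_i}$ and $w=w_1\boxtimes\dots\boxtimes w_N$. Let $P$ be the projector of $G$, let $Z=2P-1$ have blocks $Z_{ij}$, and set $q_{ij}=\|Z_{ij}\|_2^2/n$. Since $Z$ is a Hermitian involution, $q_{ij}=q_{ji}$ and $\sum_jq_{ij}=1$. So the pairs in
\[
\mathcal M=\big\{\{i,j\}:i\ne j,\ q_{ij}>1/2\big\}
\]
are disjoint. Write $\nu=\nu_1+\nu_2$, where $\nu_2$ counts the sites with $\max_jq_{ij}\le1/2$. Each of the other $\nu_1$ sites either has $q_{ii}>1/2$ or lies in a pair of $\mathcal M$ whose labels are not conjugate.

\smallskip
\emph{Step 1: wrong partners.} Apply Proposition \ref{prop:prod}, taking as blocks the pairs of $\mathcal M$ with non-conjugate labels and all remaining sites singly. We bound the squared seminorms by \eqref{eq:q2}, \eqref{eq:gen} and \eqref{eq:one}. A single site contributes at most $\kappa e^{-nq_{ii}/8}$, and a pair at most $\kappa^2e^{-nq_{ij}/4}$. Hence
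\begin{equation}\label{eq:b1}
|\langle G,w\rangle|^2\le\kappa^Ne^{-n\nu_1/16}.
\end{equation}

\emph{Step 2: reflection.} To detect sites without a partner we use a reflection, in the spirit of chessboard estimates \cite{FILS78}. Split the sites into $S$ and $S^c$. Let $P_S$ and $Z_S$ be the compressions to the sites of $S$, and let $w_S$ be the corresponding product. Proposition \ref{prop:prod} with two blocks gives
\[
|\langle G,w\rangle|^2\le\|w_S\|_{(P_S)}^2\,\|w_{S^c}\|_{(P_{S^c})}^2 .
\]
By Lemma \ref{lem:pur}, $\|w_S\|_{(P_S)}^2=\langle G_{P_S},w_S\boxtimes w_S^\dagger\rangle$ is again an overlap with a Slater determinant. Apply the proposition to it, grouping each site with its mirror image, and do the same for $S^c$. We obtain
\begin{equation}\label{eq:refl}
|\langle G,w\rangle|^2\le\prod_{i=1}^N\|w_i\boxtimes w_i^\dagger\|_{(\tau_i)},\qquad2\tau_i-1=\begin{pmatrix}Z_{ii}&Y_{ii}\\Y_{ii}&-Z_{ii}\end{pmatrix},
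\end{equation}
where $Y=(1-Z_S^2)^{1/2}\oplus(1-Z_{S^c}^2)^{1/2}$. Define
\[
y_i=\frac1n\Tr Y_{ii},\qquad s_i=\frac1n\Tr(Y^2)_{ii}=\sum_{j\text{ on the other side from }i}q_{ij}.
\]
Since $0\le Y\le1$ we have $s_i\le y_i\le1$, and Cauchy--Schwarz gives $y_i^2\le s_i$.

\smallskip
\emph{Step 3: one site and its mirror image.} We have $\|2\tau_i-1\|_2^2\ge2\|Y_{ii}\|_2^2\ge2ny_i^2$. So \eqref{eq:q2} and \eqref{eq:gen} give
\[
\|w_i\boxtimes w_i^\dagger-\Theta/D\|_{(\tau_i)}\le n^42^{-n/2}e^{-ny_i^2/8}.
\]
For $|z|=1$, let $\Phi_z=2^{-n/2}\bigwedge_j(ze_j\oplus e_j)$. The vector $\Theta$ is the average of $2^{n/2}z^{-n/2}\Phi_z$ over the circle. The compression of $\tau_i$ to the orbitals of $\Phi_z$ is $(1+(\operatorname{Re}z)Y_{ii})/2$. By \eqref{eq:q1} and the arithmetic--geometric mean inequality,
\[
\|\Phi_z\|_{(\tau_i)}^4\le\det\frac{1+(\operatorname{Re}z)Y_{ii}}2\le\Big(\frac{1+y_i}2\Big)^n\le e^{-n(1-y_i)/2}.
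\]
Therefore $\|\Theta/D\|_{(\tau_i)}\le\sqrt{2n}\,2^{-n/2}e^{-n(1-y_i)/8}$. Now $y_i^2\ge s_i^2$ and $1-y_i\ge(1-s_i)/2$, so both $y_i^2$ and $1-y_i$ are at least $s_i^2(1-s_i)^2$. The triangle inequality gives
\begin{equation}\label{eq:site}
\|w_i\boxtimes w_i^\dagger\|_{(\tau_i)}\le\kappa\exp\Big(-\frac n8s_i^2(1-s_i)^2\Big).
\end{equation}

\emph{Step 4: a random cut.} Choose $S$ uniformly at random. The number $s_i(1-s_i)$ is the sum of $q_{ij}q_{il}$ over the unordered pairs $\{j,l\}$ separated by the cut. Its mean is $\frac14(1-\sum_jq_{ij}^2)$, which is at least $1/8$ when $\max_jq_{ij}\le1/2$. By Jensen's inequality, some $S$ has $\sum_is_i^2(1-s_i)^2\ge\nu_2/64$. For this $S$, \eqref{eq:refl} and \eqref{eq:site} give
\[
|\langle G,w\rangle|^2\le\kappa^Ne^{-n\nu_2/512}.
\]
Together with \eqref{eq:b1} this proves the theorem, because $\max(\nu_1/16,\nu_2/512)\ge\nu/528$.
\end{proof}

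\begin{proof}[Proof of Theorem \ref{thm:rand}]
By Lemma \ref{lem:gen}, $v$ alone is a generic frame with probability tending to one. For the product in \eqref{eq:rand}, every matching has $\nu\ge|a-b|$, so Theorem \ref{thm:pair} gives \eqref{eq:rand}. By \eqref{eq:Phi}, $\GME(\psi\boxtimes\psi^\dagger)\le n\log2$ for every state $\psi$ on $n$ orbitals. This gives the upper bound for $a=b$.

The vectors $v+v^\dagger$ and $i(v-v^\dagger)$ are fixed by $\dagger$, and one of them has squared norm at least $2$. Let $\psi$ be its normalization. Then $\GME^\infty(\psi)\le\frac n2\log2$, while \eqref{eq:one} gives $\GME(\psi)\ge n\log2-\log(2n^4)$. Letting $n\to\infty$ and using Theorem \ref{thm:add}, we find that the infimum of the ratio is $1/2$.
\end{proof}

\begin{lemma}\label{lem:gen}
The first $Q$ columns of a Haar unitary on $\bigwedge^{n/2}\C^n$ form a generic frame with probability tending to one as $n\to\infty$, uniformly in $Q\le2^{n/2}$.
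\end{lemma}

\begin{proof}
Let $g,g'$ be independent standard complex Gaussian vectors of $\bigwedge^{n/2}\C^n$, and let $h,h'\in\{g,g',g^\dagger,g'^\dagger\}$. The mean of $h\boxtimes h'$ is $\Theta$ if $h'=h^\dagger$, and zero otherwise. For fixed $\xi$ with $\|\xi\|_2\le1$, the variable $\langle\xi,h\boxtimes h'\rangle$ is a Gaussian quadratic form whose matrix has bounded Hilbert--Schmidt norm. By the Hanson--Wright inequality \cite{RV13}, it is within $n^3$ of its mean except with probability $4e^{-cn^3}$.

The unit sphere of $\C^{2n}$ has a $\frac1{2n}$-net with at most $(1+4n)^{4n}$ points. By multilinearity, the injective norm on $\bigwedge^n\C^{2n}$ is at most twice the largest overlap with a wedge of $n$ points of the net. A union bound, together with Bernstein's inequality for the last three estimates, shows that with probability $1-O(e^{-cn^2})$,
\[
\inj{h\boxtimes h'-\E(h\boxtimes h')}\le2n^3\ \text{ for all }h,h',\qquad
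\big|\|g\|_2^2-D\big|,\ \big|\|g'\|_2^2-D\big|,\ |\langle g,g'\rangle|\le n\sqrt D .
\]

Two distinct columns have the law of the normalizations $v,v'$ of $g$ and $g'-\zeta g$, where $\zeta=\langle g,g'\rangle/\|g\|_2^2$. On the event above, $\zeta=O(n/\sqrt D)$. We also have $\inj{\Theta}\le\|\Theta\|_2=\sqrt D$. Hence
\[
\inj{v\boxtimes v^\dagger-\Theta/D}\le\frac{2n^3}{\|g\|_2^2}+\sqrt D\,\Big|\frac1{\|g\|_2^2}-\frac1D\Big|=O(n^3/D).
\]
The same bound holds for $v^\dagger\boxtimes v-\Theta/D$, for $v\boxtimes v$ and for $v^\dagger\boxtimes v^\dagger$. A product of one of $v,v^\dagger$ with one of $v',v'^\dagger$ has injective norm $O\big((n^3+|\zeta|(n^3+\sqrt D))/D\big)=O(n^3/D)$. Since $n^3/D=o(n^42^{-n})$, a union bound over at most $2^n$ pairs of columns completes the proof.
\end{proof}

\section{Uncomputability}

A \emph{test} consists of an integer $r\ge1$, a finite subset $\mathcal W$ of the free group on $r$ generators, and a function $f$ from the subsets of $\mathcal W$ to $\Q\cap[0,1]$. A tuple $\pi=(\pi_1,\dots,\pi_r)\in\mathfrak S_k^r$ defines an action of the free group on $\{1,\dots,k\}$. Put
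\[
\val(f,\pi)=\frac1k\sum_{x=1}^kf\big(\{\omega\in\mathcal W:\omega x=x\}\big),\qquad\val(f)=\sup_{k,\pi}\val(f,\pi).
\]
Subgroup tests in the sense of \cite{BCLV24} are of this form, and $\val(f)$ is their sofic value. We use the following result.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV24,BCV25}]\label{thm:bclv}
No algorithm, given a test and a rational $\eta>0$, returns a rational number within $\eta$ of $\val(f)$.
\end{theorem}

We pass from tests to states through a partition function.

\begin{definition}[Tile system]
A tile system consists of a finite set $\mathcal T$ of tiles, weights $\wt:\mathcal T\to\Q\cap[0,1]$, disjoint finite sets of colors $C_1,\dots,C_r$, and maps $o_a,i_a:\mathcal T\to C_a$. Let $\pi\in\mathfrak S_k^r$ and $t\in\mathcal T^k$. The edge $(x,a)$ is broken if $o_a(t_x)\ne i_a(t_{\pi_ax})$, and $\br(t)$ is the number of broken edges. For $\theta\in[0,1]$ we set, with $0^0=1$,
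\[
\mathcal Z_\theta(\pi)=\sum_{t\in\mathcal T^k}\theta^{\br(t)}\prod_{x=1}^k\wt(t_x).
\]
\end{definition}

\begin{lemma}\label{lem:tiles}
From a test one can compute an integer $M$ and, for each rational $\epsilon\in(0,1)$, a tile system such that for all $k$, $\pi$ and $\theta$,
\[
\epsilon\val(f,\pi)-M\epsilon^2\le\frac1k\log\mathcal Z_\theta(\pi)\le\epsilon\val(f,\pi)+M\epsilon^2+M\theta .
\]
\end{lemma}

The lemma is proved in Appendix \ref{app:tiles}.

\begin{proof}[Proof of Theorem \ref{thm:unc}]
Let a test and $\eta>0$ be given. We use a rational $\epsilon\in(0,1)$ and positive integers $L,m$, chosen at the end. Take the tile system of Lemma \ref{lem:tiles} and put $n=1200Lm$. For $\mathbf t\in\mathcal T^m$, let $\wt(\mathbf t)$ be the product of the weights, and define $o_a(\mathbf t),i_a(\mathbf t)\in C_a^m$ coordinatewise.

\smallskip
\emph{The state.} We require $\sum_a|C_a|\le2^{600L}$, so that $\bigsqcup_aC_a^m$ has at most $2^{n/2}$ elements. Once $n$ exceeds an absolute constant, Lemma \ref{lem:gen} provides a generic frame indexed by this set. Condition \eqref{eq:gen} is open, and unitary matrices over $\Q(i)$ are dense in the unitary group. So there is such a frame with coordinates in $\Q(i)$. An exhaustive search finds one, since \eqref{eq:gen} is decidable by the Tarski--Seidenberg theorem. Define
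\[
T=\sum_{\mathbf t\in\mathcal T^m}\wt(\mathbf t)\ v_{o_1(\mathbf t)}\boxtimes v_{i_1(\mathbf t)}^\dagger\boxtimes\dots\boxtimes v_{o_r(\mathbf t)}\boxtimes v_{i_r(\mathbf t)}^\dagger ,
\]
a tensor of order $rn$ on $d=2rn$ orbitals. The power $T^{\boxtimes k}$ lives on $2rk$ sites. For each copy $x$ and each $a$, there is an \emph{outgoing} site $(x,a)$ carrying a label in $C_a^m$, and an \emph{incoming} site $(x,a)$ carrying the conjugate of such a label.

\smallskip
\emph{Lower bound.} Let $\pi\in\mathfrak S_k^r$. Place a copy of $\Phi$ on each pair formed by the outgoing site $(x,a)$ and the incoming site $(\pi_ax,a)$. The product $G$ of these copies is a Slater determinant. By \eqref{eq:Phi} and orthonormality of the frame,
\begin{equation}\label{eq:low}
\inj{T^{\boxtimes k}}\ge|\langle G,T^{\boxtimes k}\rangle|=2^{-rnk/2}\mathcal Z_0(\pi)^m .
\end{equation}
In particular $T\ne0$.

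\smallskip
\emph{Upper bound.} Let $G$ be any Slater determinant on the $2rk$ sites, with the matching $\mathcal M$ of Theorem \ref{thm:pair}. For each $a$, the pairs of $\mathcal M$ joining an outgoing site $(x,a)$ to an incoming site $(y,a)$ define a partial injection $x\mapsto y$. Extend it to a permutation $\pi_a$.

Expand $T^{\boxtimes k}$ into products of frame vectors. A term is indexed by $m$ configurations $t^1,\dots,t^m\in\mathcal T^k$. Suppose that, in this term, the outgoing site $(x,a)$ is matched to a site with the conjugate label. Since the color sets are disjoint, that site is the incoming site $(\pi_ax,a)$, and the edge $(x,a)$ is unbroken in every $t^l$. Consequently
\[
\nu\ge\max_l\br(t^l)\ge\frac1m\sum_{l=1}^m\br(t^l).
\]
By Theorem \ref{thm:pair}, the overlap of $G$ with this product of frame vectors is at most $\kappa^{rk}\prod_le^{-L\br(t^l)}$. As $\pi$ does not depend on the term, summation gives
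\begin{equation}\label{eq:up}
|\langle G,T^{\boxtimes k}\rangle|\le(2n^4)^{rk}\,2^{-rnk/2}\mathcal Z_{e^{-L}}(\pi)^m .
\end{equation}

\emph{Conclusion.} We have $\sup_k\frac1k\log\inj{T^{\boxtimes k}}=\log\|T\|_2-\frac12\GME^\infty(T/\|T\|_2)$. Put
\[
X=\frac1{m\epsilon}\Big(\log\|T\|_2-\frac12\GME^\infty(T/\|T\|_2)+\frac{rn}2\log2\Big).
\]
By \eqref{eq:low}, \eqref{eq:up} and Lemma \ref{lem:tiles},
\[
|X-\val(f)|\le M\epsilon+\frac{Me^{-L}}\epsilon+\frac{r\log(2n^4)}{m\epsilon}.
\]
An error of $d/\log d$ in $\GME^\infty$ changes $X$ by at most $1200rL/(\epsilon\log d)$. Choose $\epsilon$, then $L$, then $m$, so that the requirements above hold and each of these four terms is less than $\eta/5$. All choices are effective, and the other terms of $X$ can be computed to any precision. An algorithm as in Theorem \ref{thm:unc} would therefore approximate $\val(f)$ within $\eta$, contradicting Theorem \ref{thm:bclv}.
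\end{proof}

\appendix

\section{Moments on the Unitary Group}

Let $\mathcal P_{m,d}$ be the space of functions on $U(m)$ spanned by the matrix coefficients of $\Gamma(g)^{\otimes d}$. Equivalently, it is spanned by those of the $\rho_\lambda$, where $\lambda$ has at most $m$ rows and $d$ columns. Integrals are taken with respect to Haar probability measures.

\begin{lemma}\label{lem:rh}
For integers $d,k\ge1$ there is a constant $C$ such that, for all $m$ and all $f\in\mathcal P_{m,d}$,
\[
\int|f|^{2k}\le(m+1)^C\Big(\int|f|^2\Big)^k .
\]
\end{lemma}

\begin{proof}
Let $K_m$ be the best constant in place of $(m+1)^C$, so that $K_0=1$. It suffices to prove $K_m\le(1+C/m)K_{m-1}$ for some $C\ge1$. Write $f(g)=\sum_\lambda\Tr(M_\lambda\rho_\lambda(g))$, normalized so that
\[
\int|f|^2=\sum_\lambda\frac{\|M_\lambda\|_2^2}{\dim W_\lambda}=1 .
\]
For a unit vector $y\in\C^m$, let $H_y\cong U(m-1)$ be its stabilizer, and put $F_y(g)=\int_{H_y}|f(gh)|^2\,dh$.

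We first find a $y$ for which $F_y$ is bounded independently of $m$. By the branching rule, $W_\lambda$ restricts to $H_y$ as a multiplicity-free sum of modules $W'_\mu$, where $\mu$ is obtained from $\lambda$ by removing at most one box from each column. Each $\lambda$ gives at most $2^d$ diagrams $\mu$, and each $\mu$ comes from at most $2^d$ diagrams $\lambda$. Let $P^y_{\lambda\mu}$ be the corresponding projector on $W_\lambda$. Then
\[
f(gh)=\sum_{\lambda,\mu}\Tr\big(P^y_{\lambda\mu}M_\lambda\rho_\lambda(g)P^y_{\lambda\mu}\,\rho_\lambda(h)\big).
\]
Terms with different $\mu$ are orthogonal in $L^2(H_y)$. Schur orthogonality and Cauchy--Schwarz thus give
\[
\sup_gF_y(g)\le2^d\sum_{\lambda,\mu}\frac{\|P^y_{\lambda\mu}M_\lambda\|_2^2}{\dim W'_\mu}.
\]
By Schur's lemma, the average of $P^y_{\lambda\mu}$ over $y$ is the scalar $\dim W'_\mu/\dim W_\lambda$. So the right side has average at most $4^d$, and we fix $y$ with $F_y\le4^d$.

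The value $F_y(g)$ depends only on $z=gy$. It defines a function $F$ on $S^{2m-1}$ with mean $1$ and $0\le F\le4^d$. A unit tangent vector at $z$ has the form $i\alpha z+\xi$, with $\alpha$ real and $\xi\perp z$. It equals $Xz$ for the skew-Hermitian matrix $X=i\alpha zz^*+\xi z^*-z\xi^*$, whose trace norm is at most $3$. The frequencies of $t\mapsto\Gamma(e^{tX})^{\otimes d}$ lie in an interval of length $3d$. Hence $t\mapsto F(e^{tX}z)$ is an exponential sum with frequencies in $[-3d,3d]$, and Bernstein's inequality for such sums gives $|\nabla F|\le3d\,4^d$.

The Poincar\'e inequality on the sphere now yields
\[
\int(F-1)^2\le\frac{9d^2\,16^d}{2m-1}.
\]
On $[0,4^d]$ we have $s^k\le1+k(s-1)+C'(s-1)^2$, so $\int F^k\le1+C/m$. Finally, $h\mapsto f(gh)$ belongs to $\mathcal P_{m-1,d}$ for every $g$. Therefore $\int|f|^{2k}\le K_{m-1}\int F^k\le(1+C/m)K_{m-1}$.
\end{proof}

\section{Computation of the Partition Function}\label{app:tiles}

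\begin{proof}[Proof of Lemma \ref{lem:tiles}]
Let $R\ge1$ bound the lengths of the words in $\mathcal W$. We view $\pi$ as the graph with an edge $x\to\pi_ax$ of type $a$ for each $(x,a)$. Distances ignore orientations.

\smallskip
\noindent{\bf Patterns and tiles:} A \emph{pattern} is a connected rooted graph with oriented edges of types $1,\dots,r$, subject to three conditions. Each vertex has at most one incoming and one outgoing edge of each type. Each vertex at distance less than $R$ from the root has exactly one of each. Every edge has an endpoint at distance less than $R$ from the root. Up to isomorphism there are finitely many patterns, and they can be listed.

The paths of length at most $R$ from a point $x$ trace out a pattern $H_x$. A pattern $H$ has an injective type-preserving map into $\pi$ that sends the root to $x$ if and only if $H\cong H_x$. Indeed, all these paths lift to $H$, and their lifts exhaust $H$. Let $f(H)$ be the value of $f$ on the set of words of $\mathcal W$ that describe closed paths at the root of $H$. Then $\val(f,\pi)=\frac1k\sum_xf(H_x)$.

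Let $C_a$ consist of a blank color and of all edges of type $a$ in the disjoint union of the listed patterns. There is one blank tile, with weight $1$ and blank colors. There is also a tile $(H,h)$ for each vertex $h$ of each pattern $H$. Its colors $o_a$ and $i_a$ are the outgoing and incoming edges of type $a$ at $h$, or blank when there is no such edge. Its weight is $\epsilon f(H)$ if $h$ is the root, and $1$ otherwise. A non-blank color determines the tiles at both ends of an unbroken edge.

\smallskip
\noindent{\bf Clusters:} In a configuration $t$, a \emph{cluster} is a connected component of the non-blank points, joined by the unbroken non-blank edges, together with its tiles. Call it \emph{complete} if every non-blank color of its tiles sits on an unbroken edge.

A complete cluster is a connected covering of a pattern $H$, of some degree $j\ge1$, and has weight $(\epsilon f(H))^j$. It is determined by $H$ and the position of one root tile. So at most $k|\mathcal T|$ complete clusters can occur. Those of degree one are the patterns $H_x$, one for each $x$. Summing over all complete clusters $\mathcal C$,
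\begin{equation}\label{eq:clusters}
\sum_{\mathcal C}\wt(\mathcal C)\le k\epsilon\val(f,\pi)+k|\mathcal T|\epsilon^2 .
\end{equation}

\noindent{\bf Upper bound:} Fix the set $\mathcal B$ of broken edges and the tiles at their endpoints. For a given $\mathcal B$ there are at most $|\mathcal T|^{2|\mathcal B|}$ choices of these tiles. They determine all clusters containing an endpoint, and these clusters have weight at most $1$. Every other cluster is complete. Thus
\[
\mathcal Z_\theta(\pi)\le\big(1+\theta|\mathcal T|^2\big)^{rk}\prod_{\mathcal C}\big(1+\wt(\mathcal C)\big).
\]
With \eqref{eq:clusters}, this gives the upper bound for any $M\ge r|\mathcal T|^2$.

\smallskip
\noindent{\bf Lower bound:} Any vertex-disjoint family of patterns $H_x$, completed with blank tiles, is a configuration without broken edges. Let $\Xi(U)$ be the total weight of such families with roots in $U$. Then $\mathcal Z_\theta(\pi)\ge\Xi(\{1,\dots,k\})$.

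Let $N_x$ be the set of $y$ such that $H_y$ meets $H_x$. It has at most $\Delta=(2r+1)^{2R}$ elements. Adding a point to $U$ multiplies $\Xi$ by at most $1+\epsilon$. So for $x\in U$,
\[
\Xi(U)=\Xi(U\setminus\{x\})+\epsilon f(H_x)\,\Xi(U\setminus N_x)\ge\big(1+\epsilon f(H_x)(1+\epsilon)^{-\Delta}\big)\,\Xi(U\setminus\{x\}).
\]
Remove the points one at a time, and use $\log(1+s)\ge s-s^2$ and $(1+\epsilon)^{-\Delta}\ge1-\Delta\epsilon$. This gives
\[
\frac1k\log\mathcal Z_\theta(\pi)\ge\epsilon\val(f,\pi)-(\Delta+1)\epsilon^2 .
\]
The lemma holds with $M=\max(\Delta+1,r|\mathcal T|^2)$, which does not depend on $\epsilon$.
\end{proof}

\end{document}
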